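\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Local Maxima and Geometric Convergence for\\
Topological Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov models are usually fitted by the Baum-Welch algorithm, which
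is commonly said to find a local maximum of the likelihood. For the
topological hidden Markov model, whose observations lie in a locally convex
space, Kashlak, Loliencar and Heo proved that the limit points of the
algorithm are critical points. In this article, we prove a local maximum
theorem. Consider $p$ states and $T\ge5p^4$ observations in a space of any
dimension. For almost every dataset and almost every starting point, the
iterates converge geometrically to a strict local maximum, unless a state
dies out or two state means merge. The model need not be correct, the means
need not be well separated, and the limiting chain may have any pattern of
zero transitions. In infinite dimensions, the condition on the means can be
dropped if the limiting transitions are positive. We also show that every
dataset admits only finitely many limits for the means of surviving states.
The main step shows that variation of the data alone removes all degeneracy
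in the transition probabilities, including on the boundary of the simplex.
\end{abstract}

\tableofcontents

\section{Introduction}

The Baum-Welch algorithm has been the standard way to fit a hidden Markov
model (HMM) since \citet{Baum}. It never decreases the likelihood, and the
theory of \citet{Wu} shows that it accumulates at stationary points.
\citet{KLH} carried the algorithm to locally convex spaces by using the
Onsager-Machlup functional as the emission function. The main theorem for
their topological hidden Markov model (THMM), in their Section~4.2, says that
limit points exist, are critical, and share one value of the likelihood.
They then remark that convergence to a local maximum would follow if every
fixed point were one. That hypothesis is too strong in general, since saddle
points of the likelihood are also fixed points.

The present work reaches the desired conclusion without that hypothesis.
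Our main result is Theorem~\ref{thm:main}. For $T\ge5p^4$, almost every dataset
and almost every start, it shows that a limit point with $p$ distinct means,
all in use, is a strict local maximum which attracts the whole sequence at a
geometric rate. Corollary~\ref{cor:check} replaces the condition on the limit
by an inequality for the likelihood of any one iterate. For two states, it is
enough that the run at some point beats the best one-state fit.

Several parts of this picture have been studied. \citet{YBW} prove geometric
convergence of Baum-Welch to a statistical neighbourhood of the true
parameter, for a well specified model and a suitable start.
\citet{Douc} studies nonsingularity of the asymptotic Fisher information when
transitions are bounded below. The \L{}ojasiewicz inequality gives
convergence to a single stationary point for descent methods \citep{AMA}, for
recursive estimation in HMMs \citep{Tadic}, and for Bregman methods with
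boundary limits \citep{CFS}. Avoidance of strict saddles is known for
first-order EM \citep{Jin} and for multiplicative weights \citep{PPW}. These
convergence and avoidance theorems leave room for degenerate saddles and
sublinear rates. For univariate mixtures, \citet{BB} prove global convergence
of population EM. A semi-Markov version of the THMM appears in \citet{HKH}.

Excluding degeneracy for an HMM involves two difficulties that a mixture does
not have. First, the log likelihood is not concave in the transition
probabilities. Second, a fit in which all states are used can still lie on the
boundary of the parameter space. Both THMM transition matrices that
\citet{KLH} fit to snowfall data contain zeros. We must therefore prove strict
complementarity at each zero. General theorems give this after a generic
linear perturbation of the objective \citep{DIL}, but the data do not supply
such a perturbation, as they enter only through the emissions.

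We use the theorem of \citet{Ax} to show that the emission values can be
varied almost freely while the data are held fixed. Ax's theorem was brought
to Gaussian mixtures by Wang in 2026, as reported by \citet{Okuno}, to prove
that a mixture density has finitely many modes; see also \citet{AR}.
We combine it with an identity for the Hessian in the transition
probabilities and with dimension counts along the time axis.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:algo} recalls
the algorithm. Section~\ref{sec:spaces} explains what almost every dataset
means in each space of interest. All results are stated and proved in
Section~\ref{sec:theory}. Section~\ref{sec:future} describes what remains open.

\subsection{Definitions and Notation}
\label{sec:notation}

Let $\mathsf G$ be a centred Radon Gaussian measure on a locally convex
space, with Cameron-Martin space $H$. Given the seminorm $q$ of the model, let
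$\pi_q$ project $H$ onto $H_q=\{h\in H:q(h)=0\}^\perp$. The THMM assigns to an
observation $O_t\in H$ and a mean $m_j$ the emission value
$\exp(-\frac12|\pi_q(O_t-m_j)|_H^2)$. As in \citet{KLH}, we take the means in
$H_q$, and we replace $O_t$ by $\pi_qO_t$.

There are $p\ge2$ states and $T\ge2$ observations. We add a starting state
$0$ and put $s_0=0$ and $a_{0j}=\eta_j$, so that one array $a$ holds the
initial law $\eta$ and the transition matrix $A$. The parameter space $\Lambda$
consists of all $\lambda=(a,m)$ with stochastic rows and $m\in H_q^p$.
For any positive $T\times p$ matrix $b$, put
\[
 F(a,b)=\log\sum_{s\in\{1,\dots,p\}^T}\prod_{t=1}^Ta_{s_{t-1}s_t}b_{ts_t}.
\]
The log likelihood is $\ell(\lambda)=F(a,b)$ with
$b_{tj}=\exp(-\frac12|O_t-m_j|^2)$.

The normalized summands define the posterior law of $s$, which is a Markov
chain. Its expectation is written $\E$. Let $\alpha_t,\beta_t$ be the usual
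forward and backward vectors; all entries of $\beta_t$ are positive. Define
\[
 \gamma_{tj}=\mathbb P(s_t=j)=\frac{\partial F}{\partial\log b_{tj}},\qquad
 N_j=\sum_{t=1}^T\gamma_{tj},\qquad
 N_i^-=\sum_{t=0}^{T-1}\mathbb P(s_t=i),
\]
and, when the denominators are positive,
\[
 W_{tj}=\frac{\gamma_{tj}}{N_j},\qquad
 g_{ij}=\frac1{N_i^-}\frac{\partial F}{\partial a_{ij}}.
\]
Rescaling a row of $b$ changes none of these quantities.

The \emph{support} of $a$ is the directed graph of its positive entries, and
$S_t$ is the set of states reachable from $0$ in exactly $t$ steps. State $j$
is \emph{used} if $N_j>0$. If all states are used and $T>p$, then every $N_i^-$
and every $g_{ij}$ is positive. Let $\U$ be the space of arrays that have zero
row sums and vanish off the support. The \emph{face} of $\lambda$ is the set
of parameters with the same support; its tangent space is $\U\times H_q^p$.

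\begin{definition}[Stationary and semistable points]
A parameter is \emph{stationary} if it is a critical point of $\ell$ on its
face. It is \emph{semistable} if, in addition, the Hessian on the face is
negative semidefinite.
\end{definition}

\begin{definition}[Regular points]
A parameter is \emph{regular} if all states are used and at least one of the
following holds.
\begin{enumerate}
\item[(D)] The means $m_1,\dots,m_p$ are distinct.
\item[(P)] All entries of $A$ are positive and the observations are affinely
independent.
\end{enumerate}
\end{definition}

\section{The THMM Algorithm}
\label{sec:algo}

The Baum-Welch map $\B:(a,m)\mapsto(\tilde a,\tilde m)$ is given by
\[
 \tilde a_{ij}=a_{ij}g_{ij},\qquad \tilde m_j=\sum_{t=1}^TW_{tj}O_t.
\]
A \emph{starting point} is a parameter $\lambda_0$ with all $a_{ij}>0$ and with
means in the affine hull of the observations. The starting points form a
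connected open subset $\Omega$ of a finite dimensional affine space, which we
equip with Lebesgue measure. The map $\B:\Omega\to\Omega$ is analytic, and we
write $\lambda_n=\B^n(\lambda_0)$. For $n\ge1$ the means lie in the convex hull
of the observations, so limit points exist. If $T>p$, then $\B$ also extends
analytically around each boundary point that uses all states.

\section{Spaces of Interest}
\label{sec:spaces}

\subsection{Euclidean Space}

If $H_q=\R^d$, then almost every dataset refers to Lebesgue measure on
$\R^{T\times d}$. This is the classic Gaussian HMM with a known common
covariance, and any $d\ge1$ is allowed. It also covers means restricted to a
finite dimensional subspace, such as Brownian motion with linear drift.
Indeed, projecting the observations onto the subspace changes $\ell$ by a
constant.

\subsection{Non-Parametric State Means}

If $H_q$ is infinite dimensional, then the problem depends, up to isometry,
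only on the Gram matrix $(\ip{O_t}{O_{t'}}_H)$. Almost every dataset then
refers to Lebesgue measure on positive definite Gram matrices. Such
observations are affinely independent. The Gram matrix has a density, for
example, when the observations are shifts of independent copies of an
$H_q$-valued Gaussian vector of infinite rank. To see this, condition on all
but $T$ of the Karhunen-Lo\`eve coordinates.

This case reduces to $d=T$ by identifying the span of the data with $\R^T$.
A rotation invariant null set of matrices $O$ gives a null set of matrices
$OO^\top$. Components of the means orthogonal to the data vanish along the
iteration and add only the separate blocks $-N_jI$ to the Hessian.
Hence all proofs below take $H_q=\R^d$. We regard $O$ as a $T\times d$ matrix
and $m$ as a $p\times d$ matrix.

\section{Theoretical Guarantees}
\label{sec:theory}

\subsection{Reestimation and Maximum Likelihood}

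We begin with two preparatory facts about the iteration. The first uses the
argument of \citet{AMA} in square root coordinates, as in \citet{CFS}.

\begin{lemma}\label{lem:conv}
Every limit point of $\{\lambda_n\}$ is stationary. If $T>p$ and a limit
point $\lambda^*$ uses all states, then $\lambda_n\to\lambda^*$ and
$g_{ij}(\lambda^*)\le1$ for all $i,j$.
\end{lemma}

\begin{proof}
Jensen's inequality bounds the gain in $\ell$ from below by the gain in the
expected complete log likelihood. Since relative entropy dominates squared
Hellinger distance,
\begin{equation}\label{eq:ascent}
 \ell(\B\lambda)-\ell(\lambda)\ge
 \sum_{i,j}N_i^-\bigl(\sqrt{\tilde a_{ij}}-\sqrt{a_{ij}}\bigr)^2
 +\frac12\sum_jN_j|\tilde m_j-m_j|^2.
\end{equation}
As $\ell\le0$, the right side tends to zero along the sequence. So do the
continuous functions
$a_{ij}(\partial F/\partial a_{ij}-N_i^-)=N_i^-(\tilde a_{ij}-a_{ij})$ and
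$\nabla_{m_j}\ell=N_j(\tilde m_j-m_j)$. This proves the first claim.

In the coordinates $x=(\sqrt a,m)$, the function $\ell$ is analytic on a
product of spheres and $\R^{pd}$. Its gradient there has components
$2N_i^-\sqrt{a_{ij}}(g_{ij}-1)$ and $N_j(\tilde m_j-m_j)$. The step has
components $\sqrt{a_{ij}}(\sqrt{g_{ij}}-1)$ and $\tilde m_j-m_j$.
Put $\delta_n=\ell(\lambda^*)-\ell(\lambda_n)$. For $x_n$ near $x^*$ we get
\begin{equation}\label{eq:step}
 |\nabla_x\ell(x_n)|\le C|x_{n+1}-x_n|,\qquad
 |x_{n+1}-x_n|^2\le C(\delta_n-\delta_{n+1}).
\end{equation}
The \L{}ojasiewicz inequality gives $\vartheta\in(0,1)$ with
$|\ell-\ell(x^*)|^\vartheta\le C|\nabla_x\ell|$ near $x^*$. By concavity of
$\delta\mapsto\delta^{1-\vartheta}$, it follows that
$|x_{n+1}-x_n|\le C(\delta_n^{1-\vartheta}-\delta_{n+1}^{1-\vartheta})$ while
$x_n$ lies in a fixed ball about $x^*$. Summing from an iterate close enough to
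$x^*$ shows that the sequence stays in the ball and has finite length.
Lastly, $g_{ij}(\lambda^*)>1$ would force the positive entry $a_{ij}$ to grow
without bound.
\end{proof}

The second fact is a saddle avoidance statement of the kind in \citet{PPW}.
We give a proof because $\B$ need not be a local diffeomorphism.

\begin{lemma}\label{lem:saddle}
Let $T>p$. The starting points whose iterates converge to a point that uses
all states and is not semistable form a null set.
\end{lemma}

\begin{proof}
Let $\lambda^*$ be such a limit. On its face,
$\B(\lambda)=\lambda+P(\lambda)\nabla\ell(\lambda)$, where $P$ has blocks
$(\operatorname{diag}(a_i)-a_ia_i^\top)/N_i^-$ and $I/N_j$ and is positive
definite on the tangent space. Thus $D\B(\lambda^*)$ has an eigenvector $e$ with
a real eigenvalue greater than one. It lies in the range of $D\B(\lambda^*)$, so
it is parallel to the affine hull of $\Omega$, in which we now work.

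Write $\Delta=\Delta^u+\Delta^{cs}$ for the splitting given by the eigenvalues
of modulus greater than one and at most one. Take adapted norms and let
$K=\{|\Delta^u|\le|\Delta^{cs}|\}$. On a small open ball $B$ about $\lambda^*$,
the map $\B$ sends two points with difference outside $K$ to two such points,
and multiplies $|\Delta^u|$ by at least a fixed factor greater than one. Hence
two orbits that remain in $B$ have their differences in $K$.

Let $\Omega_N$ be the set of starts with $\lambda_n\in B$ for all $n\ge N$, and
suppose it has positive measure. The maximal rank of $D\B^n$ on $\Omega$ is
nonincreasing, so it is constant for $n\ge n_0$. By analyticity, we can choose a
density point $\lambda_0\in\Omega_N$ at which all these ranks are maximal.
Every direction at $\lambda_0$ is a limit of secant directions of $\Omega_N$, so
the range of $D\B^{N+n_0}(\lambda_0)$ lies in $K$. By the chain rule and
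equality of ranks, this range equals that of $D\B^{n_0}(\lambda_N)$. But if $B$
was chosen small enough, then $D\B^{n_0}(\lambda)e\notin K$ for all
$\lambda\in B$. Thus each $\Omega_N$ is null. Countably many such balls cover
all the limits in question.
\end{proof}

\subsection{Families of Stationary Points}

We now study how stationary points can move. Two published theorems are
required.

\begin{theorem}[Ax's Theorem; \citealp{Ax}]\label{thm:ax}
Let $f_1,\dots,f_r$ be analytic on a connected open subset of a Euclidean space
and linearly independent over $\mathbb Q$ modulo constants. Then
$\R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})$ has transcendence degree over $\R$ at
least $r$ plus the generic rank of the Jacobian of $(f_1,\dots,f_r)$.
\end{theorem}

A set is \emph{definable} if it is given by a first order formula in real
polynomials and the exponential function.

\begin{theorem}[O-minimality; \citealp{Wilkie,DM,vdD}]\label{thm:omin}
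A definable set is a finite union of connected analytic manifolds. A definable
family of nonempty sets, indexed by a set of positive measure, has an analytic
selection over some open ball. Definable injections preserve dimension. The
dimension of a definable set is at most that of its image under a projection
plus the largest dimension of a fibre.
\end{theorem}

We use the last statement in the following form, called the \emph{triangular
count}. Divide the coordinates into ordered blocks. Suppose that $D$ of the
blocks are each confined to a set of positive codimension, whatever the values
of the later blocks. Then the whole set has codimension at least $D$.

Consider an analytic family of pairs $(O,\lambda)$, indexed by a connected open
set, in which $\lambda$ is stationary for $O$ and the support is fixed. Let $\X$
be the space of $T\times p$ matrices with zero row sums. Let $z\in\X$ be
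obtained by centring each row of $(-\frac12|O_t-m_j|^2)$, and put
$b_{tj}=e^{z_{tj}}$. Define
\[
 R=\operatorname{span}_\R\{\nu\in\X\cap\mathbb Z^{T\times p}:
 \ip\nu z\text{ is constant along the family}\}.
\]
Let $R^\perp$ be its orthogonal complement in $\X$. Then $r=\dim R^\perp$ is the
largest number of entries of $z$ that are independent over $\mathbb Q$ modulo
constants.

The real polynomials in $(O,a,m,b)$ that vanish along the family form a prime
ideal. Fix a \emph{base point} of the family at which none of the countably
many analytic functions tested below vanishes, unless it vanishes identically.
By the Jacobian criterion, the zero set of the ideal is, near the base point,
a connected analytic manifold $V$ with two properties.
\begin{enumerate}
\item[(V1)] Rational identities that hold along the family hold on $V$. Each
matrix of rational functions considered below has constant rank on $V$.
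\item[(V2)] The rank on $V$ of the differential of a tuple of coordinates is the
transcendence degree of that tuple along the family.
\end{enumerate}
We shrink $V$ when needed. On $V$, we compute $z$ from $(O,m)$ and all posterior
quantities from $(a,b)$. The equation $\log b=z$ generally fails on $V$. However,
(V1) shows that both $z$ and $\log b$ stay in $z^0+R^\perp$, where $z^0$ is their
common value at the base point.

For a $T\times p$ matrix $\nu$, let $\sigma(\nu)$ have rows
$\sigma_j(\nu)=\sum_t\nu_{tj}(O_t-m_j)$. The stationarity equations are
rational, so on $V$ we have
\begin{equation}\label{eq:stat}
 \partial_uF=0\quad(u\in\U),\qquad \sigma(\gamma)=0.
\end{equation}
Here $\partial_u$ differentiates in $a$ in the direction $u$ with $b$ fixed.

\begin{lemma}\label{lem:finite}
For every dataset, the means of the used states take only finitely many values
on the set of stationary points.
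\end{lemma}

\begin{proof}
We may set the unused means to zero. By Theorem~\ref{thm:omin}, it suffices to
show that $m$ is constant along any analytic family with $O$ and the support
fixed. By \eqref{eq:stat}, $dF=\ip\gamma{d\log b}$ on $V$, and so
$\sum_{t,j}d\gamma_{tj}\wedge d\log b_{tj}=0$. Send a tangent vector of $V$ to the
pair formed by $d\log b$ and the projection of $d\gamma$ onto $R^\perp$. The image
is isotropic in $R^\perp\times R^\perp$, so it has dimension at most $r$. A vector
in the kernel has $db=0$, $d\gamma\in R$ and $dz\in R^\perp$. Differentiating
$\sigma(\gamma)=0$ gives $\sigma_j(d\gamma)=N_j\,dm_j$, whence
\[
 0=\ip{d\gamma}{dz}=\sum_j\ip{\sigma_j(d\gamma)}{dm_j}=\sum_jN_j|dm_j|^2.
\]
By (V2), the transcendence degree of $(m,b)$ is at most $r$. If $r\ge1$, then
Theorem~\ref{thm:ax} makes it at least $r+1$. Hence $r=0$ and $m$ is constant.
\end{proof}

From here until Proposition~\ref{prop:generic}, the family is indexed by the
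data $O$, ranging over an open ball of $\R^{T\times d}$, and consists of
\emph{semistable} points that use all states. In particular $m=W^\top O$ on $V$,
and $g_{ij}=1$ on the support. Let $J$ be the restriction of $\nabla_a^2F$ to
$\U$. The Hessian of $\ell$ on the face, in the direction $(u,\xi)$, is
\begin{equation}\label{eq:hess}
 J(u,u)+2\ip\xi{\sigma(\partial_u\gamma)}-\sum_jN_j|\xi_j|^2
 +\operatorname{Var}\Bigl(\sum_t\ip{\xi_{s_t}}{O_t-m_{s_t}}\Bigr).
\end{equation}
Along the family this form is semidefinite, so $J(u,u)=0$ implies $Ju=0$, and
\begin{equation}\label{eq:null}
 Ju=0\quad\Longrightarrow\quad\sigma(\partial_u\gamma)=0.
\end{equation}
This implication is an equality between the ranks of two matrices. It therefore
holds on all of $V$. Let $V_0$ be the part of $V$ on which $\log b=z^0$.

\begin{lemma}\label{lem:transfer}
The following hold on $V$.
\begin{enumerate}
\item[(i)] The map $(O,\log b):V\to\R^{T\times d}\times(z^0+R^\perp)$ is a
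submersion.
\item[(ii)] $\nu m=-W\sigma(\nu)$ for every $\nu\in R$.
\item[(iii)] If a fixed $\rho\in\R^p$ satisfies $\rho^\top m=0$ along the family,
then $W\rho=0$.
\item[(iv)] Let $v$ have zero row sums and be supported on entries where
$g_{ij}\equiv1$. At any point where $\nabla_a^2F(v,u)=0$ for all $u\in\U$, we have
$\partial_v\gamma\in R$.
\item[(v)] $W$ is constant on $V_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a tangent vector with $db=0$, equations \eqref{eq:stat} and \eqref{eq:null}
give
\begin{equation}\label{eq:dm}
 J\,da=0,\qquad\sigma(d\gamma)=0,\qquad dm=W^\top dO.
\end{equation}
Thus $(O,b)$ and $(O,m,b)$ have the same rank on $V$. Let $r'$ be the generic
Jacobian rank of $z$ along the family. By Theorem~\ref{thm:ax}, $(z,b)$ has
transcendence degree at least $r+r'$. Choose $Td-r'$ coordinates of $O$ whose
differentials are independent modulo those of $z$. They are algebraically
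independent over $\R(z,b)$, since the differential of an element algebraic over
a field lies in the span of the differentials of that field. So $(O,m,b)$ has
transcendence degree at least $Td+r$, and (V2) proves (i).

By (i), $dO$ is arbitrary in \eqref{eq:dm}. For $\nu\in R$,
\[
 0=d\ip\nu z=\ip{\nu m}{dO}+\ip{\sigma(\nu)}{dm}
  =\ip{\nu m+W\sigma(\nu)}{dO},
\]
which is (ii). Differentiating $\rho^\top m=0$ in the same way gives (iii).
For (iv), hold $v$ fixed and differentiate the identity $\partial_vF=0$ on $V$.
This gives $\ip{\partial_v\gamma}{d\log b}=0$, where $d\log b$ is arbitrary in
$R^\perp$ and $\partial_v\gamma\in\X$.

For (v), put $M=\gamma W^\top$, a symmetric matrix with $MO=\gamma m$. On $V_0$,
we have $d\gamma\in R$ by (iv), and then $(d\gamma)m=0$ by (ii) and
\eqref{eq:dm}. Hence $d(MO)=M\,dO$. Parametrize any local section of $V_0$ by
$O$, and put $\varphi(O)=\frac12\ip O{MO}$. Its gradient is $MO$ and its Hessian
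is multiplication by $M$. Its second order Taylor polynomial at another point
$O'$ is therefore $\frac12\ip O{M'O}$, where primes denote values at $O'$. Apply
(ii) at $O$ to $\nu=\gamma'-\gamma\in R$ and take the inner product with $O$.
Since $\sigma_j(\nu)=N_j'\{(W'^\top O)_j-m_j\}$, we obtain
\[
 \ip O{M'O}-2\varphi(O)=\sum_jN_j'\,|(W'^\top O)_j-m_j|^2\ge0.
\]
A smooth function lying below all its second order Taylor polynomials has
vanishing third derivative. So equality holds and $m=W'^\top O$ along the
section. Comparison with \eqref{eq:dm} gives $W=W'$. Tangent vectors of sections
span the tangent spaces of $V_0$, which proves (v).
\end{proof}

Part (i) allows us to \emph{freeze} a few quantities. Let $\mathcal Z$ be a
subspace of $R^\perp$, and take $D$ analytic functions on $V$. Apply the constant
rank theorem on a local section of $\log b$ over $z^0+\mathcal Z$. We obtain a
submanifold of $z^0+\mathcal Z$, of codimension at most $D$, that lifts to $V$
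with all $D$ functions constant.

\subsection{Nondegeneracy of the Transition Probabilities}

We now assume that $T\ge5p^4$ and that either (D) or (P) holds throughout the
family.

\begin{definition}[Rooted support]
The support is \emph{rooted} if, after relabelling the states, there is an
$h\ge1$ such that $a_{01}=a_{12}=\dots=a_{h-1,h}=1$, the state $h$ lies on a
cycle, and the states before $h$ do not. The pairs $(h-1,j)$ with $j>h$ are then
called \emph{entry pairs}.
\end{definition}

For a rooted support, each state $i<h$ occurs only at time $i$. Each state
$i\ge h$ is reached through $h$ by time $p$, and the cycle can be inserted any
number of times. As $T>4p^3$, it follows that
\begin{equation}\label{eq:times}
 \#\{t<T:i\in S_t\}\ge4p^2\qquad(i\ge h).
\end{equation}

\begin{lemma}\label{lem:root}
In case (D), the support is rooted.
\end{lemma}

\begin{proof}
Suppose that all paths begin $0,1,\dots,i$ and that none of these states lies on
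a cycle. This is true for $i=0$. If row $i$ has two positive entries $j,j'$, let
$u\in\U$ equal $1$ and $-1$ at these entries and vanish elsewhere. Each path uses
row $i$ once, so $e^F$ is affine along $u$, and hence constant by stationarity.
Thus $Ju=0$, and row $i+1$ of $\nu=\partial_u\gamma$ is $e_j-e_{j'}$. By
\eqref{eq:null} and Lemma~\ref{lem:transfer}(ii),(iv), we have $\nu m=0$. Then
$m_j=m_{j'}$, a contradiction. So $i$ has a single successor, and we continue
until a state on a cycle is reached.
\end{proof}

The next lemma says that $\log b$ can be varied in all but a number of
directions that does not grow with $T$, even when the data are scalar.

\begin{lemma}\label{lem:few}
In case (D), $\dim R\le p(p-1)$.
\end{lemma}

\begin{proof}
Let $\C\subset\R^p$ be spanned by the rational vectors $\rho$ with
$\sum_j\rho_j=0$ and $\rho^\top m=0$ along the family. Let $\Y$ be the orthogonal
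complement of $\C$ among vectors with zero sum, and let $k=\dim\Y$. At the base
point, choose $e\in\R^d$ outside countably many hyperplanes so that $y=me$ has
the following property: every rational vector with zero sum that is orthogonal
to $y$ lies in $\C$. In particular, the $y_j$ are distinct.

\emph{Step 1: reduction to $\C=0$.}
By Lemma~\ref{lem:transfer}(ii), $\nu y$ lies in the column space of $W$ for
$\nu\in R$. Choose a set $I$ of at most $p$ times such that restriction to $I$ is
injective on this column space. If $\nu\in R$ is rational and its rows in $I$
belong to $\C$, then $\nu y=0$, so all its rows belong to $\C$. The rational
linear maps $R\to\Y^I$ and $R\to\Y^T$ given by orthogonal projection thus have
the same kernel. Hence the latter has rank at most $pk$. This proves the lemma
if $\C=0$.

Suppose that $\C\ne0$, so $k\le p-2$. The space $R^\perp\cap\Y^T$ has codimension
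at most $pk$ in $\Y^T$. Freeze $a$ and $N$ over it, at a cost of at most
$p^2-1+p$ dimensions. For the frozen values, let $\cL$ be the set of probability
vectors $\pi$ with $\sum_j\rho_j\pi_j/N_j=0$ for all $\rho\in\C$. By
Lemma~\ref{lem:transfer}(iii), the definable set
\[
 \Sigma=\{\zeta\in\Y^T:\text{ every row of }\gamma(a,e^{z^0+\zeta})
 \text{ lies in }\cL\}
\]
has dimension greater than $kT-2p^2$. We will contradict this.

Call a state $j$ \emph{free} if $\rho_j=0$ for all $\rho\in\C$. Then $e_j\in\cL$,
and $e_j$ belongs to $\Y$ up to an additive constant, as does $y$. Such constants
do not affect the posterior. The first $h$ rows of $W\rho=0$ show that the states
$1,\dots,h$ are free.

\emph{Step 2: cutting the time axis.}
Fix a cycle through $h$ of length $\kappa\le p$, and let $S(\tau)$ be the set of
states reachable from $h$ in exactly $\tau$ steps. We have
$S(\tau)\subset S(\tau+\kappa)$, and $S(\tau)$ determines $S(\tau+\kappa)$. So
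$S(n\kappa)$ equals a fixed set $S_*$ for all $n\ge p-1$. Take cut times
$t_i=h+2p\kappa i$ for $1\le i\le2p^2+1$. They are at most $5p^4$ and bound $2p^2$
windows.

Let $\Y_0$ consist of the vectors in $\Y$ that are constant on $S_*$, and put
$k_*=k-\dim\Y_0$. For $\pi\in\cL$, the vector $(\pi_j/N_j)$ lies in
$\Y+\R\mathbf1$. Therefore the members of $\cL$ supported on $S_*$ form a set of
dimension at most $k_*$.

Replace each cut row $\zeta_{t_i}$ by its projection onto $\Y_0$ together with the
marginal $\gamma_{t_i}$. This change of coordinates is injective. Indeed, let two
points have the same image, and let $\Delta$ be their difference. The convex
function $\log b\mapsto F$ has the same derivative along $\Delta$ at both
points. So $\sum_i\Delta_{t_i}(s_{t_i})$ has zero variance and is constant on
paths in the support. Paths that are at $h$ at every earlier cut can reach any
state of $S_*$ at the next cut. Working backward from the last cut, each
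$\Delta_{t_i}$ is therefore in $\Y_0$, and hence zero.

The new coordinates range over a space of dimension at most $kT$. For each
window, form a block from its left marginal and its interior rows of $\zeta$. By
the triangular count, it remains to show that each such block loses a dimension
when its right marginal $\pi'$ is given.

\emph{Step 3: one window.}
The posterior law of the two end states has the form $x_jK_{jl}x'_l$, with $x,x'$
positive on $S_*$. The kernel $K$ depends on the interior rows and has a fixed
zero pattern. This is a finite exponential family whose mean parameter is the
pair of marginals $(\pi,\pi')$. Let $\Pi$ be the polytope of marginals of laws on
that pattern. Each point of the relative interior of $\Pi$ determines exactly one
member of the family, analytically in the point and in $K$ \citep{BN}. It
thereby determines the posterior law on the whole window.

The $\pi\in\cL$ with $(\pi,\pi')$ in this relative interior form a relatively open
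convex set $G$ of dimension at most $k_*$. We may assume that $G$ is nonempty.
Then $\pi'$ is positive on $S_*$, and $e_h\in\overline G$ because
$(e_h,\pi')\in\Pi$. The requirement that all interior marginals lie in $\cL$ is
analytic on $G\times\Y^{2p\kappa-1}$. If it costs no dimension, it holds
identically. Letting $\pi\to e_h$, it then holds for the mixture, with weights
$\pi'_l$, of the bridges from $h$ to $l\in S_*$, whatever the interior rows.

Fix an offset $\tau$ with $(p-1)\kappa<\tau\le p\kappa$, and let $j_0$ be the state
reached after $\tau$ steps around the cycle. We claim that $j_0$ is free. If
$\tau=p\kappa$, then $j_0=h$. Otherwise, put the row $\theta y$ at offset $\tau$
and the row $\omega e_h$ at offset $p\kappa$, and let $\omega\to\infty$. Every
bridge is forced through $h$ at offset $p\kappa$. The marginal at $\tau$ becomes
proportional to $(B_je^{\theta y_j})$, with constants $B_j\ge0$ and $B_{j_0}>0$.
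The functions $\theta\mapsto e^{\theta y_j}$ are linearly independent, so
membership in $\cL$ for all $\theta$ proves the claim.

Now put $\theta y+\omega e_{j_0}$ at offset $\tau$ and zero elsewhere. Let $B_{jl}$
be the total weight, before this change, of the paths from $h$ to $l$ that visit
$j$ at offset $\tau$. Then $B_{j_0l}>0$ for all $l\in S_*$. For $j\ne j_0$, the
marginal probability of $j$, multiplied by $e^{\omega+\theta y_{j_0}}$, tends as
$\omega\to\infty$ to
\[
 e^{\theta y_j}\sum_{l\in S_*}\pi'_lB_{jl}/B_{j_0l}.
\]
The sum is positive for $j\in S(\tau)$. Since $j_0$ is free, linear independence
shows that all states in $S(\tau)$ are free. These sets cover all states $j\ge h$
as $\tau$ varies, so $\C=0$, contrary to assumption. Thus each window costs a
dimension, and $\dim\Sigma\le kT-2p^2$. This is the required contradiction.
\end{proof}

Although $F$ is not concave in $a$, its Hessian is minus a sum of squares in every
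direction that preserves $W$. This is the key to the next lemma.

\begin{lemma}\label{lem:J}
At the base point, $J$ is negative definite and the support is rooted. In case
(P), $h=1$.
\end{lemma}

\begin{proof}
Suppose that $J$ is singular. We first find $u\ne0$ with $Ju=0$ and
$\partial_uW=0$. If some tangent vector of $V_0$ has $da\ne0$, take $u=da$ and use
\eqref{eq:dm} and Lemma~\ref{lem:transfer}(v). Otherwise, constancy of ranks
makes $a$ constant on $V_0$. For any null vector $u$, equation \eqref{eq:null}
then says that $(\partial_uW)^\top O=0$ on an open set of data, so
$\partial_uW=0$.

Put $X_t=u_{s_{t-1}s_t}/a_{s_{t-1}s_t}$ and $X=\sum_tX_t$. We have
$\E X=\partial_uF=0$ and $\partial_u\gamma_{tj}=\E[X;\,s_t=j]$. Thus
$\partial_uW=0$ means that $\E[X\mid s_t]=c(s_t)$ for a function $c$ not depending
on $t$, with $c(0)=0$. Write $c_t=c(s_t)$ and $f_t=\E[\sum_{t'>t}X_{t'}\mid s_t]$,
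so that $f_0=f_T=0$. The Markov property gives
\begin{equation}\label{eq:markov}
 f_{t-1}=\E[X_t+f_t\mid s_{t-1}],\qquad
 c_t-f_t=\E[X_t+c_{t-1}-f_{t-1}\mid s_t].
\end{equation}
By the product rule and the second of these identities,
\[
 J(u,u)=2\sum_t\E[X_tf_t]
 =2\sum_t\E[(f_{t-1}-f_t)f_t]+2\sum_t\E[(c_t-c_{t-1})f_t].
\]
By summation by parts and the first identity, the last sum equals
\[
 \sum_t\E[c_{t-1}(f_{t-1}-f_t)]=\sum_t\E[c_{t-1}X_t]
 =\sum_ic(i)N_i^-\sum_ju_{ij}=0.
\]
Consequently,
\begin{equation}\label{eq:squares}
 J(u,u)=-\sum_{t=1}^T\E(f_t-f_{t-1})^2.
\end{equation}
As $Ju=0$, all $f_t$ vanish. So $\E[X_{t+1}\mid s_t]=0$, that is,
\begin{equation}\label{eq:dep}
 \sum_ju_{ij}b_{t+1,j}\beta_{t+1}(j)=0\qquad(t<T,\ i\in S_t).
\end{equation}
Choose a nonzero row $i$ of $u$.

\emph{Case (D).} By Lemma~\ref{lem:root}, $i\ge h$. The existence of a nonzero row
solving \eqref{eq:dep} is a rank condition, so it holds on $V$. Freeze $a$ over
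$R^\perp$. By Lemma~\ref{lem:few}, the condition holds for $\log b$ in a set of
codimension less than $2p^2$ in $\X$. For a fixed nonzero row, however, each
equation in \eqref{eq:dep} is a nontrivial condition on row $t+1$ of $b$, given the
later rows. Up to scale, the row of $u$ has at most $p-1$ parameters. By
\eqref{eq:times} and the triangular count, the codimension is at least
$4p^2-p+1$, a contradiction.

\emph{Case (P).} Set all rows of $u$ other than row $i$ to zero. Equation
\eqref{eq:dep} remains true, so $f_t=0$ and $J(u,u)=0$. By \eqref{eq:null} and
affine independence, we still have $\partial_uW=0$. Thus \eqref{eq:markov} reads
$c_t=\E[X_t+c_{t-1}\mid s_t]$. Note that $(s_2,s_3)$ has full support.

If $i=0$, then the equation at $t=3$ and the maximum principle make $c$ constant on
$\{1,\dots,p\}$. The constant is $\E X=0$, and the equation at $t=1$ gives $u=0$.
So $J$ has no null vector supported on row $0$. Since $e^F$ is linear in that row,
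$\eta$ must be a unit vector, say $e_1$. If $i>1$, then $X_1=X_2=0$, so $c=0$, and
the equation at $t=3$ gives $u=0$. If $i=1$, the equations at $t=1,2$ give $c(1)=0$
and $c(j)=u_{1j}/a_{1j}$. The equation at $t=3$ then expresses every $c(j)$ as an
average of $c(2),\dots,c(p)$ with positive weights. Again $c=0$ and $u=0$.

Hence $J$ is negative definite in both cases. In case (P), linearity in row $0$ now
shows that $\eta$ is a unit vector, so the support is rooted with $h=1$.
\end{proof}

We turn to the transitions that are zero.

\begin{lemma}\label{lem:zero}
If $a_{ij}=0$ and $g_{ij}\equiv1$ along the family, then $(i,j)$ is an entry pair.
\end{lemma}

\begin{proof}
In case (P) all zero entries are entry pairs, so assume (D). Since $J$ is
invertible, at each point of $V$ there is a unique array $v$ such that its row sums
are zero, $v_{ij}=1$, its other entries off the support vanish, and
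$\nabla_a^2F(v,u)=0$ for all $u\in\U$. It depends analytically on the point. By
Lemma~\ref{lem:transfer}(iv), $\nu=\partial_v\gamma\in R$.

\emph{Suppose that $i\ge h$.} Freeze $a$, $v$ and $\nu$ over $R^\perp$. By
Lemma~\ref{lem:few}, for the frozen values the equations
\begin{equation}\label{eq:frozen}
 \partial_vF=0,\qquad\partial_v\gamma=\nu
\end{equation}
hold for $\log b$ in a subset of $\X$ of codimension at most
$2p(p-1)+2(p^2-1)<4p^2$.

Rescale the rows of $b$ so that every forward vector $\alpha_t$ sums to one. For
$l\in S_{t+1}$ we then have $b_{t+1,l}=\alpha_{t+1}(l)/(\alpha_ta)_l$. Therefore the
blocks
\[
 \mathsf x_t=\bigl(\alpha_t,\ (b_{t+1,l})_{l\notin S_{t+1}}\bigr)\quad(0\le t<T),
 \qquad\mathsf x_T=\alpha_T,
\]
are global coordinates on $\X$. Here $\alpha_t$ ranges over the open simplex on
$S_t$, and the other coordinates are arbitrary positive numbers. Let a dot denote
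$\partial_v$, with the rescaled $b$ held fixed. The vectors $\beta_{t+1}$ and
$\dot\beta_{t+1}$ depend only on the blocks after $\mathsf x_t$.

Fix $t<T$ with $i\in S_t$, and put
\[
 y_l=b_{t+1,l}\beta_{t+1}(l),\qquad
 \chi_l=\frac{\dot\beta_{t+1}(l)}{\beta_{t+1}(l)},\qquad
 P_{kl}=\frac{a_{kl}y_l}{\beta_t(k)}.
\]
The matrix $P$ is stochastic and $\sum_{k,l}\alpha_t(k)a_{kl}y_l=1$. Under
\eqref{eq:frozen}, we have
$\nu_{tk}=\dot\alpha_t(k)\beta_t(k)+\alpha_t(k)\dot\beta_t(k)$ at all times. Solve
this for $\dot\alpha_t$ and substitute into the differentiated forward recursion at
state $j$. The result is
\begin{align*}
 \nu_{t+1,j}-\alpha_{t+1}(j)\dot\beta_{t+1}(j)
 ={}&\sum_kP_{kj}\Bigl\{\nu_{tk}-\sum_l\alpha_t(k)(v_{kl}+a_{kl}\chi_l)y_l\Bigr\}\\
 &+\sum_k\alpha_t(k)v_{kj}y_j.
\end{align*}
Fix the later blocks. Then the left side and $\chi$ are constant. We have $P_{ij}=0$,
and $|v_{kl}|\le Ca_{kl}$ for $(k,l)\ne(i,j)$. So the right side equals
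$\alpha_t(i)y_j$ plus a bounded function of $\mathsf x_t$.

The term $\alpha_t(i)y_j$ is unbounded. If $j\notin S_{t+1}$, let
$b_{t+1,j}\to\infty$. If $j\in S_{t+1}$, the term equals
$\alpha_t(i)\alpha_{t+1}(j)\beta_{t+1}(j)/(\alpha_ta)_j$, which diverges as
$\alpha_t\to e_i$. Thus the displayed equation is a nontrivial rational condition on
$\mathsf x_t$. By \eqref{eq:times} and the triangular count, \eqref{eq:frozen} has
codimension at least $4p^2$, a contradiction.

\emph{Suppose that $i<h$.} As $a+\varepsilon v$ is stochastic for small
$\varepsilon>0$, we have $\nu_{tl}\ge0$ wherever $\gamma_{tl}=0$. Moreover,
$j\ne i+1$ and $\nu_{i+1,j}>0$. By \eqref{eq:dm}, both $a$ and $W$ are constant on
$V_0$, while $O$ ranges over an open set and $m=W^\top O$. Let $1\le t<h$. In row $t$
of Lemma~\ref{lem:transfer}(ii), the coefficient of $O_{t'}$ for $t'\ne t$ gives
\[
 \sum_{l\ne t}\nu_{tl}W_{t'l}+\nu_{t't}=0.
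\]
All terms are nonnegative, and each state $l\ne t$ is used at some time $t'\ne t$.
Hence $\nu_{tl}=0$ for $l\ne t$ and $\nu_{t't}=0$ for $t'\ne t$. The inequality
$\nu_{i+1,j}>0$ now forces $i+1=h$ and $j>h$.
\end{proof}

\begin{proposition}\label{prop:generic}
Let $T\ge5p^4$. For almost every dataset, every regular semistable point has a rooted
support and a negative definite Hessian on its face, and each of its zero entries
with $g_{ij}=1$ is an entry pair.
\end{proposition}

\begin{proof}
The pairs $(O,\lambda)$ violating the statement form a definable set. Suppose that
its projection to the data has positive measure. By Theorem~\ref{thm:omin}, there is
an analytic family of such pairs over an open ball, with the same support, the same
case (D) or (P), and the same violation throughout. Lemmas~\ref{lem:J}
and~\ref{lem:zero} exclude every violation except a singular Hessian.

In that case, the determinant of \eqref{eq:hess} vanishes on $V$ by (V1). On $V_0$,
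the pair $(a,b)$ is constant and $m=W^\top O$. So the determinant is a polynomial in
$O$ that vanishes on an open set, and hence at $O=0$. But there the form
\eqref{eq:hess} equals $J(u,u)-\sum_jN_j|\xi_j|^2$, which is negative definite.
\end{proof}

\subsection{Limits for Model Parameters}

We can now prove the main result. The entry pairs left over in
Proposition~\ref{prop:generic} are handled by the dynamics.

\begin{theorem}\label{thm:main}
Let $\{\lambda_n\}$ be the Baum-Welch sequence of a THMM with $p\ge2$ states, where
$H_q$ has any dimension $1\le d\le\infty$.
\begin{enumerate}
\item[(a)] For every dataset there is a finite set, independent of the starting
point, that contains the mean of every used state of every limit point. The mean of
state $j$ converges whenever $\liminf_nN_j(\lambda_n)>0$.
\item[(b)] Let $T\ge5p^4$. For almost every dataset and almost every starting point,
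the following holds. If $\{\lambda_n\}$ has a regular limit point $\lambda^*$, then
there are $C,c>0$ and $\varrho\in(0,1)$ such that
\[
 |\lambda_n-\lambda^*|\le C\varrho^n\quad\text{for all }n,
\]
and $\lambda^*$ is a strict local maximum of the likelihood on $\Lambda$, with
\[
 \ell(\lambda)\le\ell(\lambda^*)-c|\lambda-\lambda^*|^2
 \quad\text{for all }\lambda\in\Lambda\text{ near }\lambda^*.
\]
Furthermore, $g_{ij}(\lambda^*)<1$ whenever $a^*_{ij}=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The finite set in (a) comes from Lemmas~\ref{lem:conv} and~\ref{lem:finite}. If $N_j$
stays away from zero, then the steps of $m_j$ tend to zero by \eqref{eq:ascent}. A
bounded sequence with vanishing steps and finitely many limit points converges.

For (b), discard the null sets in Proposition~\ref{prop:generic} and
Lemma~\ref{lem:saddle}. By Lemma~\ref{lem:conv}, $\lambda_n\to\lambda^*$ and
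$g_{ij}(\lambda^*)\le1$. The limit is semistable, so
Proposition~\ref{prop:generic} applies to it. In each row of $a$, eliminate one entry
that is positive at $\lambda^*$. Divide the remaining coordinates into three groups
$(\psi,\varepsilon,\varepsilon')$. The group $\psi$ consists of the means and the
entries positive at $\lambda^*$. The groups $\varepsilon$ and $\varepsilon'$ consist of
the zero entries with $g_{ij}(\lambda^*)=1$ and $g_{ij}(\lambda^*)<1$, respectively.

The entries in $\varepsilon$ are entry pairs. So when $\varepsilon'=0$, each path still
uses row $h-1$ exactly once. The likelihood at $(\psi^*,\varepsilon,0)$ is thus affine
in $\varepsilon$ with zero slope, and $\ell(\psi^*,\varepsilon,0)=\ell(\lambda^*)$. Also,
$\ell$ is strongly concave in $\psi$, uniformly near $\lambda^*$. It follows that
\begin{align*}
 \ell(\lambda^*)-\ell(\lambda)
 &=\{\ell(\psi^*,\varepsilon,0)-\ell(\psi^*,\varepsilon,\varepsilon')\}
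  +\{\ell(\psi^*,\varepsilon,\varepsilon')-\ell(\psi,\varepsilon,\varepsilon')\}\\
 &\le C|\varepsilon'|_1+C|\nabla_\psi\ell(\lambda)|^2\\
 &\le C'\sum_{i,j}a_{ij}(g_{ij}-1)^2+C'|\nabla_m\ell(\lambda)|^2.
\end{align*}
The last step uses that $1-g_{ij}$ is bounded below on the entries in $\varepsilon'$, and
that $a_{ij}$ is bounded below on the support of $a^*$. The final expression is at most a
constant times $|\nabla_x\ell|^2$. By \eqref{eq:step}, we get
$\delta_n\le C(\delta_n-\delta_{n+1})$ for large $n$. So $\delta_n$ decays geometrically.
By \eqref{eq:step} again, so do the steps and hence $|\lambda_n-\lambda^*|$.

If $(i,j)$ were an entry in $\varepsilon$, we would now have
$\sum_n|g_{ij}(\lambda_n)-1|<\infty$. Then
$a^*_{ij}=a_{ij}(\lambda_0)\prod_ng_{ij}(\lambda_n)$ would be positive, which it is not.
So the group $\varepsilon$ is empty. Near $\lambda^*$ we conclude that
\[
 \ell(\psi,\varepsilon')\le\ell(\psi,0)-c|\varepsilon'|_1
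 \le\ell(\lambda^*)-c|\psi-\psi^*|^2-c|\varepsilon'|_1,
\]
which completes the proof.
\end{proof}

Regularity can be guaranteed without knowing the limit. Let
\[
 K_{p-1}=\min_{c_1,\dots,c_{p-1}\in H_q}\ \sum_{t=1}^T\min_k|O_t-c_k|^2
\]
be the optimal clustering cost with $p-1$ centres.

\begin{corollary}\label{cor:check}
Let $T\ge5p^4$. For almost every dataset and almost every starting point, if
$\ell(\lambda_n)>-K_{p-1}/2$ for some $n\ge0$, then the sequence converges geometrically
to a strict local maximum of the likelihood.
\end{corollary}

\begin{proof}
A parameter that is not regular has at most $p-1$ distinct used means. Every path in its
support then has emission product at most $e^{-K_{p-1}/2}$, so $\ell\le-K_{p-1}/2$. By
\eqref{eq:ascent}, all limit points are therefore regular.
\end{proof}

For $p=2$, the threshold is the maximal one-state log likelihood. In general, $K_{p-1}$
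may be replaced by the residual sum of squares after $p-2$ principal components, which is
no larger. We also note that the full bound $T\ge5p^4$ was used only to prove $\C=0$ in
Lemma~\ref{lem:few}. For $p\le3$ this is immediate, because a vector in $\C$ vanishes at
$h$ and the other means are distinct. In that case $T>4p^3$ suffices.

\subsection{Limits for Mixture Distributions}

\citet{KLH} associate with a parameter $\lambda$ the mixture of Gaussian measures
\[
 \mu_\lambda=\sum_s\Bigl(\prod_{t=1}^T\gamma_{ts_t}\Bigr)
 \bigotimes_{t=1}^T\mathsf G(\,\cdot-m_{s_t})
\]
and show that $\{\mu_{\lambda_n}\}$ has a weak limit point. Our theorem strengthens this
as well.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}(b), $\mu_{\lambda_n}$ converges to
$\mu_{\lambda^*}$ geometrically in total variation.
\end{corollary}

\begin{proof}
The weights are analytic in $\lambda$. By the Cameron-Martin formula and Pinsker's
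inequality, the shifts of $\mathsf G$ by $m$ and $m'$ are at total variation distance at
most $|m-m'|_H/2$. So $\lambda\mapsto\mu_\lambda$ is locally Lipschitz.
\end{proof}

\section{Future Investigations}
\label{sec:future}

\subsection{Runs that Collapse}

Theorem~\ref{thm:main}(b) does not cover a run with no regular limit point. For such a run
we have proved only part (a). Some exception is necessary, because a parameter with an
unused state is never a strict local maximum. We do not know whether almost every
collapsing run converges to a non-strict one.

\subsection{Short Sequences and Other Models}

The bound $5p^4$ comes from a crude dimension count, and we do not know whether part (b)
can fail for short sequences. The constants $C$ and $\varrho$ depend on the data and the
run, and the proof gives no estimate for them. It would also be of interest to treat the
Ornstein-Uhlenbeck emissions of \citet{KLH} and the semi-Markov model of \citet{HKH}, in
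which several states share a mean by design.

\end{document}
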